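\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage,palatino}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{kwInit}{Initialization}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theoremnn}{Theorem}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{{\sf Pr}}
\newcommand{\x}{\bm{x}}
\newcommand{\bk}{\bm{\kappa}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Vset}{\mathbb{V}}
\newcommand{\Dset}{\mathbb{D}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\Kset}{\mathbb{K}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Gcal}{\mathcal{G}}
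\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\PCC}{\mathcal{P}^{\rm CC}}
\newcommand{\pR}{p^{\rm R}_\star}
\newcommand{\Unif}{{\sf U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}
\newcommand{\step}[1]{\medskip\noindent\emph{$\bullet$ #1:}}

\title{An Optimal One-Pass Method for Optimization\\ with Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of online methods for convex optimization with chance constraints. In $n$ variables, the scenario approach finds a decision with violation probability at most $\ve$ from $\Ocal(n/\ve)$ samples, without margin or Lipschitz conditions, but it stores all of them. We show that when samples are read once and memory is limited, the same guarantee takes $\Theta(n^2/\ve)$ samples. The upper bound comes from an algorithm that stores $\Ocal(n^3\log^2(n/\ve))$ samples and whose output has exactly the law of a scenario solution with a Poisson sample size. The lower bound applies to every one-pass method, even with unlimited computation and with memory nearly linear in $1/\ve$. Thus, online processing costs nothing in the dependence on the risk level, and it costs a factor of the dimension.
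\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns sampling-based methods for chance-constrained problems
\begin{align}
\PCC:\quad \underset{\x\in\Xset}{\text{minimize}}\ \ F(\x),\qquad
\text{subject to}\ \ V(\x):=\prob\{g_\omega(\x)>0\}\le\ve .
\end{align}
Here, $\omega\in\Omega$ has an unknown law, $0<\ve\le 1/2$, the set $\Xset\subseteq\Rset^n$ is compact and convex, and $F$ and $g_\omega$ are continuous convex functions on $\Xset$. Several constraints that must hold jointly are covered by taking their maximum. Let $\pR:=\min\{F(\x): V(\x)=0\}$ be the value of the robust problem, which we assume to be feasible.

The scenario approach of Calafiore, Campi and Garatti \cite{CC05,CG08} draws $N$ independent samples and minimizes $F$ subject to all sampled constraints. With $N=\Ocal((n+\ln(1/\nu))/\ve)$, its solution $\widehat{\x}$ satisfies
\begin{align}
\prob\{V(\widehat{\x})\le\ve\}\ge 1-\nu,\qquad F(\widehat{\x})\le\pR\ \text{ almost surely}.
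\label{eq:guarantee}
\end{align}
No Lipschitz constant, feasibility margin or property of the law enters this sample size. The drawback is that all $N$ samples must be kept, and $N$ grows as the tolerated risk shrinks.

Stochastic approximation avoids this storage. Madavan and Bose \cite{MB} analyzed an online primal-dual method for constraints on the conditional value at risk, a convex surrogate for chance constraints. They observed that the confidence level enters their sample complexity much as it does in \cite{CG08}, and they closed by proposing the study of stochastic approximation for chance-constrained programs themselves. Their guarantee after $K$ iterations concerns the relaxed event $g_\omega(\x)\le C/\sqrt K$, with a problem-dependent $C$. This leaves a basic question. Can any online method deliver \eqref{eq:guarantee} with the sample size of the scenario approach? If not, how many samples does it need?

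To make the question precise, call a method \emph{one-pass with memory $s$} if it reads $K$ independent samples in order and, between consecutive samples, retains only a string of $s$ bits and at most $s$ of the samples read, listed in order of arrival. Its output $\widehat{\x}\in\Xset$ is a function of its final memory. The method knows $\Xset$, $F$ and the map $\omega\mapsto g_\omega$. Its update and output rules are arbitrary, and they may depend on time and on a random seed that is not charged to memory. Any stochastic approximation scheme run in finite precision fits this description. Our main result is the following.

\begin{theorem}[Sample complexity of one-pass methods]
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge10^4$, $e^{-n}\le\nu\le1/2$, and
\begin{align*}
C n^3\ln^2(n/\ve)\ \le\ s\ \le\ \frac{c}{n^{10}\,\ve\ln(1/\ve)}.
\end{align*}
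Then, a one-pass method with memory $s$ can guarantee \eqref{eq:guarantee} on every instance of $\PCC$ with $Cn^2/\ve$ samples, and no such method can do so with $cn^2/\ve$ samples.
\end{theorem}

The answer is therefore the same for nearly all memory sizes. For fixed $n$ and small $\ve$, memory $\ve^{-0.99}$ is no better, up to a constant factor, than memory polylogarithmic in $1/\ve$.

In Section \ref{sec:alg}, we prove the upper bound, for all $n$ and $\nu$. Our algorithm explores a large sample that it never generates in full. It uses fresh draws to fill in just those parts that it needs to see, and it returns the exact scenario solution for that sample. In Section \ref{sec:lower}, we prove the lower bound, which holds even if the cost $F$ is ignored. We construct a problem in which $\Theta(n)$ groups of rare constraints must be found one after another. Each group takes $\Theta(n/\ve)$ samples to find, as many as an entire scenario program in $n$ variables. The main difficulty is to fit all groups into the same $n$ variables. Section \ref{sec:conc} lists what remains open.

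Several earlier methods for $\PCC$ process samples sequentially. Randomized subgradient and cutting-plane methods, e.g., in \cite{CP01,CD07}, need little memory, but their sample sizes depend on the radius of a ball inside the robustly feasible set, and the bounds diverge as this radius vanishes. The sequential scenario methods in \cite{Cham} can stop early, but in the worst case they solve a scenario program of full size. The stochastic gradient methods in \cite{KL,AB} address the nonconvex problem $\PCC$ directly and do not aim at a distribution-free guarantee such as \eqref{eq:guarantee}. We know of no earlier result that identifies the sample complexity of \eqref{eq:guarantee} under a memory limit.

\section{Algorithm for \texorpdfstring{$\PCC$}{PCC} and its analysis}
\label{sec:alg}

Order the points of $\Xset$ by the value of $F$, break ties lexicographically, and denote this order by $\prec$. For a finite collection $\Scal$ of samples, let $\x(\Scal)$ be the least point of $\Xset$ that satisfies $g_\omega(\x)\le0$ for all $\omega\in\Scal$. Write $\Vset(\x):=\{\omega:g_\omega(\x)>0\}$.

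Algorithm \ref{alg} takes a nominal sample size $N\ge1$ and uses the parameters
\begin{align*}
L:=\lceil\log_2(N+1)\rceil,\qquad J:=(n+1)L,\qquad M:=n(J+1).
\end{align*}
Its $M$ rounds form $n$ phases. Each phase consists of $J$ \emph{short} rounds followed by one \emph{long} round. Set $T_k:=N/J$ if round $k$ is short, and $T_k:=N$ if it is long.

\begin{algorithm}[ht]
\kwInit{Set $\Scal_1=\emptyset$ and $h_1\equiv0$.}
\For{$k=1,\dots,M$}{
Compute $\x_k\gets\x(\Scal_k)$ and define
\[
h_{k+1}(\omega):=
\begin{cases}
h_k(\omega), & \omega\notin\Vset(\x_k),\\
\max\{h_k(\omega),\min\{2h_k(\omega)+1,N/J\}\}, & \omega\in\Vset(\x_k),\ k\text{ short},\\
N, & \omega\in\Vset(\x_k),\ k\text{ long}.
\end{cases}
\]

Read a Poisson$(T_k)$ number of fresh samples, one at a time. Give each sample $\omega$ an independent mark $\tau$, uniform on $(0,T_k]$. Keep it if $h_k(\omega)<\tau\le h_{k+1}(\omega)$.

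Form $\Scal_{k+1}$ by adding the kept samples to $\Scal_k$.
}
Return $\widehat{\x}=\x(\Scal_{M+1})$.
\caption{One-pass scenario method for $\PCC$.}
\label{alg}
\end{algorithm}

The functions $h_k$ are not stored. Their values at a new sample follow from the signs of $g_\omega(\x_1),\dots,g_\omega(\x_k)$. Beyond the convexity and compactness stated in Section \ref{sec:intro}, we use only the following.

\begin{assumption}\
\label{ass}
\begin{enumerate}[label=(\alph*)]
\item Some $\x\in\Xset$ has $V(\x)=0$.
\item The maps $(\omega,\x)\mapsto g_\omega(\x)$ and $\Scal\mapsto\x(\Scal)$ are measurable.
\end{enumerate}
\end{assumption}

Part (a) ensures that, almost surely, $\x(\Scal)$ exists and $F(\x(\Scal))\le\pR$ for every subcollection $\Scal$ of the samples. The next well-known fact is the only consequence of convexity that we need.

\begin{lemma}[Bases]
\label{lem:basis}
Every finite feasible $\Scal$ has a subset $\Bcal$, called a basis, with $|\Bcal|\le n$ and $\x(\Bcal)=\x(\Scal)$. If $\Scal'\subseteq\Scal$ and $\x(\Scal')\ne\x(\Scal)$, then $\x(\Scal')$ violates a member of $\Bcal$.
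\end{lemma}
\begin{proof}
The set $\{\x\in\Xset:\x\prec\x(\Scal)\}$ is convex, and it misses the intersection of the sampled feasible sets. By Helly's theorem, some $n+1$ or fewer of these sets have no common point. The first set must be among them, and the others give $\Bcal$. For the second claim, $\x(\Scal')\prec\x(\Bcal)$, so $\x(\Scal')$ is infeasible for $\Bcal$.
\end{proof}

\begin{theorem}[Exact simulation of the scenario approach]
\label{thm:upper}
Under Assumption \ref{ass}, let $\delta\in(0,1)$ and $\Lambda:=n\ln(N+1)+\ln(1/\delta)$. Then, Algorithm \ref{alg} has these properties.
\begin{enumerate}[label=(\roman*)]
\item The number of samples it reads is Poisson with mean $2nN$.
\item Its output has the law of $\x(\Hcal)$, where $\Hcal$ consists of a Poisson$(N)$ number of independent samples. Moreover, $\prob\{V(\widehat{\x})>\ve\}\le4^ne^{-\ve N/2}$.
\item With probability at least $1-2\delta$, it keeps at most $2nJ(2\Lambda+1)+\ln(1/\delta)$ samples.
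\end{enumerate}
\end{theorem}

\begin{remark}
By part (ii), every statement about the law of a scenario solution, including the law of its cost and the sharp violation bounds of \cite{CG08} where they apply, transfers to $\widehat{\x}$ after averaging over the sample size.
\end{remark}

The two kinds of rounds come from Clarkson's two algorithms for linear programs with many constraints \cite{Clarkson}. One adds all violated constraints, and the other doubles their sampling weights. Such ideas underlie the small-memory algorithms of Chan and Chen \cite{ChanChen} and of Assadi, Karpov and Zhang \cite{AKZ}, which make repeated passes over a fixed data set. We add two things. Repeated passes can be simulated exactly with fresh samples. Further, the two kinds of rounds can be scheduled so that no factor of $\log N$ appears in the number of samples.

\subsection{Proof of Theorem \ref{thm:upper}}

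Part (i) holds because $\sum_kT_k=2nN$. We prove the rest in three steps.
\begin{enumerate}[label=(\alph*)]
\item We show that the algorithm behaves as if all rounds read the same Poisson sample.
\item We show that it returns the scenario solution for that sample.
\item We bound the portion of that sample that it keeps.
\end{enumerate}
Let $\mu$ be the product of the law of $\omega$ and Lebesgue measure on $\Omega\times(0,N]$. Define the explored region $\Wset_k:=\{(\omega,\tau):\tau\le h_k(\omega)\}$ and its increment $\Dset_k:=\Wset_{k+1}\setminus\Wset_k$.

\step{Step (a) -- Deferred decisions}
Let $\Hcal,\Hcal_1,\dots,\Hcal_{M+1}$ be independent Poisson processes with intensity $\mu$. Consider any rule that selects disjoint regions $\Dset_1,\dots,\Dset_M$, each as a function of the points found in the earlier ones. We claim that the sequence of point sets found has the same law whether round $k$ finds $\Hcal_k\cap\Dset_k$ or $\Hcal\cap\Dset_k$.

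To see this, run the rule on the $\Hcal_k$'s. Let $\Dset_{M+1}$ be the region left over, and set $\Gcal_k:=\bigcup_{j\ge k}(\Hcal_j\cap\Dset_j)$. We show by backward induction that, given $\Hcal_1,\dots,\Hcal_{k-1}$, the process $\Gcal_k$ is Poisson with intensity $\mu$ on the complement of $\Dset_1\cup\dots\cup\Dset_{k-1}$. This is clear for $k=M+1$. Suppose it holds for $k+1$. Since $\Dset_1,\dots,\Dset_k$ do not depend on $\Hcal_k$, neither does the conditional law of $\Gcal_{k+1}$. Thus, $\Hcal_k\cap\Dset_k$ and $\Gcal_{k+1}$ are conditionally independent Poisson processes on disjoint regions, which gives the statement for $k$. In particular, $\Gcal_1$ has the law of $\Hcal$. The rule finds the same point sets when run on $\Gcal_1$, and the claim follows.

In Algorithm \ref{alg}, we have $\Dset_k\subseteq\Omega\times(0,T_k]$, so the marked samples kept in round $k$ are distributed as $\Hcal_k\cap\Dset_k$. We may therefore assume that
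\begin{align*}
\Scal_k=\Hcal\cap\Wset_k\qquad\text{for all }k,
\end{align*}
and that $\Hcal\cap\Dset_k$ is Poisson on $\Dset_k$, given the earlier rounds.

\step{Step (b) -- Proof of part (ii)}
Fix a basis of $\Hcal$. If $\x_k\ne\x(\Hcal)$ in a long round, then by Lemma \ref{lem:basis}, $\x_k$ violates a member of this basis. That member is not in $\Scal_k$. It is in $\Scal_{k+1}$, because $h_{k+1}=N$ on $\Vset(\x_k)$. Once an iterate equals $\x(\Hcal)$, so do all later ones. There are $n$ long rounds, and hence $\widehat{\x}=\x(\Hcal)$.

For the violation bound, we use the block argument of Bousquet et al.\ \cite{BHMZ}. Split $(0,N]$ into $2n$ equal intervals. Some $n$ of them contain the marks of a basis. The points with marks in these $n$ intervals have the solution $\x(\Hcal)$, which violates none of the remaining points. For each fixed choice of $n$ intervals, the probability that its solution has $V>\ve$ and violates none of the remaining points is at most $e^{-\ve N/2}$. There are at most $4^n$ choices.

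\step{Step (c) -- Proof of part (iii)}
Let $v_k:=\int_{\Vset(\x_k)}h_k(\omega)\,\prob(d\omega)$. We first show that
\begin{align}
\prob\Big\{\max_{k\le M}v_k>\Lambda\Big\}\le\delta.
\label{eq:vk}
\end{align}
We use the following formula; see \cite[Theorem 4.4]{LP}.

\begin{theoremnn}[Mecke equation]
For a Poisson process $\Hcal$ with finite nonatomic intensity $\mu$ and a measurable $\varphi\ge0$,
\[
\E\sum_{\Bcal\subseteq\Hcal,\,|\Bcal|=j}\varphi(\Bcal,\Hcal)=\frac1{j!}\int\E[\varphi(\Bcal,\Hcal\cup\Bcal)]\,\mu^{j}(d\Bcal).
\]
\end{theoremnn}

For a set $\Bcal$ of marked samples, let $\mathbb{A}_\Bcal:=\Vset(\x(\Bcal))\times(0,N]$. Call $\Bcal$ \emph{bad} if, for some $k$, the region $\Wset_k\cap\mathbb{A}_\Bcal$ has measure above $\Lambda$ and contains no point of the process. If $v_k>\Lambda$, then a basis of $\Scal_k$ is bad.

Now fix $\Bcal$ and run the exploration on $\Hcal\cup\Bcal$. Since $\Bcal$ is deterministic, this is again a rule for exploring $\Hcal$ of the kind in step (a). Therefore,
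\[
\exp\big(\mu(\Wset_k\cap\mathbb{A}_\Bcal)\big)\,\mathbb{I}_{\{\Hcal\cap\Wset_k\cap\mathbb{A}_\Bcal=\emptyset\}}
\]
is a nonnegative martingale in $k$ that starts at one. By the maximal inequality, $\Bcal$ is bad with probability at most $e^{-\Lambda}$. The Mecke equation then bounds the expected number of bad subsets of $\Hcal$ of size at most $n$ by $\sum_{j\le n}N^je^{-\Lambda}/j!\le(N+1)^ne^{-\Lambda}=\delta$. This proves \eqref{eq:vk}.

In a short round, $\mu(\Dset_k)\le v_k+1$. To treat a long round, let $\Hcal'$ consist of the points kept before its phase, together with all points of $\Hcal$ with marks at most $N/J$. The short rounds of the phase keep only points of $\Hcal'$. Fix a basis of $\Hcal'$. In any short round with $\x_k\ne\x(\Hcal')$, some member $(\omega,\tau)$ of this basis is violated. After $L$ such rounds, this member has $h(\omega)\ge\min\{2^L-1,N/J\}=N/J$, so it is kept and never violated again. Hence, the iterate equals $\x(\Hcal')$ after at most $nL$ short rounds. At least $L$ short rounds remain, and they raise $h$ to at least $N/J$ on all of $\Vset(\x(\Hcal'))$. In the long round, we thus have $\mu(\Dset_k)\le NV(\x_k)\le Jv_k$.

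Summing over rounds and using \eqref{eq:vk}, we get $\mu(\Wset_{M+1})\le nJ(2\Lambda+1)$ with probability at least $1-\delta$. Finally, $\exp(|\Scal_k|-(e-1)\mu(\Wset_k))$ is a martingale with unit mean. So $|\Scal_{M+1}|\le2\mu(\Wset_{M+1})+\ln(1/\delta)$ with probability at least $1-\delta$, completing the proof. \qed

\medskip
Notice that the algorithm discards some samples that the current iterate violates, namely those that fall in the explored region. This is what makes step (a) exact. Keeping them would change the underlying sample from round to round, and the fixed basis in step (b) would no longer measure progress.

\subsection{Sample size selection}

We now derive the upper bound in Theorem \ref{thm:main}. Take $\delta=\nu/4$ and $N=(2/\ve)\ln(4^n/\delta)$. Stop the algorithm early, and return the current iterate, if it is about to read more than $4nN+\ln(1/\delta)$ samples or to exceed the bound in part (iii). A Poisson variable with mean $\lambda$ exceeds $2\lambda+y$ with probability at most $e^{-y}$. So an early stop has probability at most $3\delta$, and \eqref{eq:guarantee} follows from part (ii).

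The iterates $\x_k$ are determined by the kept samples and the sizes of the $\Scal_k$'s. These sizes take $|\Scal_{M+1}|+M$ bits in unary. Thus, for all $n$, $\ve$ and $\nu$, we have a one-pass method with
\begin{align*}
K=\Ocal\Big(\frac{n\,(n+\ln(1/\nu))}{\ve}\Big),\qquad s=\Ocal\big(n^2\ln N\,(n\ln N+\ln(1/\nu))\big).
\end{align*}
For $\nu\ge e^{-n}$, these are the bounds in Theorem \ref{thm:main}. The method solves $\Ocal(n^2\ln N)$ scenario programs, each with at most $s$ constraints.

\section{Lower bound for \texorpdfstring{$\PCC$}{PCC} and its analysis}
\label{sec:lower}

Algorithm \ref{alg} reads $2n$ times as many samples as the scenario program that it simulates. We now show that a factor of this order cannot be avoided.

\begin{theorem}[Lower bound for one-pass methods]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge10^4$ and $1\le s\le c/(n^{10}\ve\ln(1/\ve))$. Then, there exist a polytope $\Xset\subset\Rset^n$, a finite set $\Omega$, convex $1$-Lipschitz functions $g_\omega$, and finitely many laws satisfying Assumption \ref{ass}, such that every one-pass method with memory $s$ and $K\le cn^2/\ve$ samples has
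\[
\prob\{V(\widehat{\x})\le\ve\}<1/2
\]
under one of these laws.
\end{theorem}

Tradeoffs between memory and the number of samples or queries are known for linear regression \cite{SSV} and for first-order convex optimization \cite{MSSV}. Those results concern memory subquadratic in $n$, and they measure accuracy by a distance or an objective value. Theorem \ref{thm:lower} measures accuracy by a violation probability. It covers memory as large as any fixed polynomial in $n$, with $\ve$ polynomially small.

The proof draws on three familiar ideas: pointer chasing \cite{NW}, secret sharing \cite{ISN,Shamir79}, and the difficulty of noticing a rare signal among many decoys with little memory \cite{OShamir,CMVW}. The main new ingredient is Lemma \ref{lem:geom}. It arranges $\Theta(n^2)$ convex constraints in $\Rset^n$ so that any point that violates one of them violates $\Omega(n)$ of them. Section \ref{sec:example} shows why this is needed.

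\subsection{Proof of Theorem \ref{thm:lower}}

The argument has five steps.
\begin{enumerate}[label=(\alph*)]
\item We construct instances indexed by a hidden sequence of keys.
\item We show that any point with $V\le\ve$ identifies all keys.
\item We define a delayed source of samples, which reveals the keys slowly.
\item We show that a method with small memory behaves almost the same on the true and the delayed sources.
\item We choose the parameters and conclude.
\end{enumerate}
Throughout, write $[j]:=\{1,\dots,j\}$ and set
\begin{align*}
r:=\lfloor n/10^4\rfloor,\qquad m:=8r,\qquad q:=600m,\qquad R:=\lfloor1/(m\ve)\rfloor .
\end{align*}

\step{Step (a) -- The construction}
We need a sharing scheme, a hash function and an embedding.

\paragraph{Keys and shares.}
Call $\Jcal\subseteq[m]$ \emph{dense} if $|\Jcal\cap[j]|\ge j/2$ for some $j\in[m]$. Supersets of dense sets are dense. We use a finite abelian group $\Kset$ of \emph{keys} and surjective homomorphisms $\ad:\Kset\to\Zset_R$ and $\sigma_j:\Kset\to\Sigma_j$, $j\in[m]$. These give the \emph{address} and the \emph{shares} of a key. They must have two properties.
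\begin{enumerate}[label=(S\arabic*)]
\item Each $\Jcal\subseteq[m]$ is either \emph{revealing}, meaning that $(\sigma_j(\kappa))_{j\in\Jcal}$ determines $\kappa$, or \emph{hiding}, meaning that these shares are independent of $\ad(\kappa)$ for uniform $\kappa$. The empty set is hiding.
\item Every dense set is revealing.
\end{enumerate}
The scheme of Ito, Saito and Nishizeki \cite{ISN} provides them. A key is a vector $(\kappa_{\Jcal'})$ over $\Zset_R$, indexed by the non-dense sets $\Jcal'$. Its address is the sum of its entries, and its $j$-th share lists the entries with $j\notin\Jcal'$. A dense set is contained in no $\Jcal'$, so its shares include every entry. The shares of a non-dense $\Jcal$ omit $\kappa_\Jcal$, so $\Jcal$ is hiding. In this scheme, the revealing sets are exactly the dense sets.

\paragraph{Slots and buckets.}
A \emph{slot} is a pair $(t,j)\in[r]\times[m]$. A \emph{staircase} is a set of slots of the form $\{(t,j):j\le m_t\}$, where $m_1,\dots,m_r$ are nonnegative integers that sum to $m$. Given a map $\pi$ from slots to the set $[q]$ of \emph{buckets}, call a slot of a staircase \emph{isolated} if no other slot of that staircase has the same bucket.

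\begin{lemma}
\label{lem:hash}
There is a map $\pi$ under which every staircase has fewer than $2r$ non-isolated slots.
\end{lemma}
\begin{proof}
Choose $\pi$ uniformly at random, and place the slots of a fixed staircase one at a time. Each lands in an occupied bucket with conditional probability at most $1/600$. So $r$ or more such collisions occur with probability at most $\binom{8r}{r}600^{-r}\le(8e/600)^r$. There are at most $\binom{9r}{r}\le(9e)^r$ staircases, and $72e^2<600$. Hence, some $\pi$ has fewer than $r$ collisions in every staircase. Each collision accounts for at most two non-isolated slots.
\end{proof}

\paragraph{The embedding.}
Fix such a $\pi$. Let $A:=|\Kset|$ and $Q:=3A^2m^2$. In $\Kset$ and in each $\Sigma_j$, give the elements distinct numbers from $[A]$, denoted by $\#(\cdot)$. For $\bk=(\kappa_1,\dots,\kappa_r)\in\Kset^r$, define
\begin{gather*}
u_t(\bk):=\#(\kappa_t),\qquad y_i(\bk):=\sum_{(t,j):\,\pi(t,j)=i}Q^{-(mt+j)}\,\#(\sigma_j(\kappa_t)),\\
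\Psi(\bk):=\Big(\big(u_t(\bk),u_t(\bk)^2\big)_{t\in[r]},\ \big(y_i(\bk),y_i(\bk)^2\big)_{i\in[q]}\Big).
\end{gather*}
The map $\Psi$ is injective and has $2(r+q)=9602r\le n$ coordinates. Pad it with zeros, and let $\Xset:=\conv\Psi(\Kset^r)$.

\paragraph{The constraints and their law.}
A sample is a tuple $\omega=(t,a,j,v)$ with $t\in[r]$, $a\in\Zset_R$, $j\in[m]$ and $v\in\Sigma_j$. Call $(t,a,j)$ its \emph{label} and $v$ its \emph{value}. With the convention $\ad(\kappa_0):=0$, set
\begin{align*}
\Cset_\omega:=\conv\{\Psi(\bk):\ad(\kappa_{t-1})\ne a\ \text{ or }\ \sigma_j(\kappa_t)=v\},\qquad g_\omega(\x):=\dist(\x,\Cset_\omega).
\end{align*}
In words, the sample asserts that if key $t-1$ has address $a$, then share $j$ of key $t$ equals $v$.

Each $\bk^\star\in\Kset^r$ defines a law. Draw the label uniformly, and call it \emph{live} if $a=\ad(\kappa^\star_{t-1})$. If it is live, set $v=\sigma_j(\kappa_t^\star)$. Otherwise, draw $v$ uniformly from $\Sigma_j$. The point $\Psi(\bk^\star)$ satisfies every sample, so Assumption \ref{ass} holds. Each slot $(t,j)$ has exactly one live sample, and that sample has probability $1/(rmR)$.

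\step{Step (b) -- Only one point has small violation}

\begin{lemma}
\label{lem:geom}
Every $\x\in\Xset$ other than $\Psi(\bk^\star)$ violates more than $r$ live samples. Consequently, $V(\x)>1/(mR)\ge\ve$.
\end{lemma}
\begin{proof}
Write $\x=\E_p[\Psi(\bk)]$ for a distribution $p$ on $\Kset^r$. Define
\[
\lambda_t:=p\{\kappa_t\ne\kappa_t^\star\},\qquad \lambda_{t,j}:=p\{\sigma_j(\kappa_t)\ne\sigma_j(\kappa^\star_t)\},\qquad w_{t,j}:=Q^{-2(mt+j)},
\]
and $\lambda_0:=0$. Some $\lambda_t$ is positive.

We first compare $p$ with any other distribution $p'$ that represents $\x$. Use primes for the corresponding quantities. The functions $(u_t(\bk)-u_t(\bk^\star))^2$ and $(y_i(\bk)-y_i(\bk^\star))^2$ are affine in $\Psi(\bk)$, so each has the same mean under $p$ and $p'$. The first vanishes if $\kappa_t=\kappa_t^\star$, and lies in $[1,A^2]$ otherwise. Hence,
\begin{align}
\lambda'_{t,j}\le\lambda'_t\le A^2\lambda_t.
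\label{eq:lam}
\end{align}
For the second, let $W_i(\bk)$ be the largest $w_{t,j}$ over the slots in bucket $i$ with $\sigma_j(\kappa_t)\ne\sigma_j(\kappa_t^\star)$, and zero if there is none. The exponents $mt+j$ are distinct and $A/(Q-1)\le1/2$. Comparing the leading term of $y_i(\bk)-y_i(\bk^\star)$ with the rest gives
\[
W_i(\bk)/4\le(y_i(\bk)-y_i(\bk^\star))^2\le A^2W_i(\bk).
\]
Take the mean of the left inequality under $p$ and of the right one under $p'$. For every slot $(t,j)$, this yields
\begin{align}
w_{t,j}\lambda_{t,j}\le4A^2\sum_{(t',j'):\,\pi(t',j')=\pi(t,j)}w_{t',j'}\lambda'_{t',j'}.
\label{eq:bucket}
\end{align}

Next, give slot $(t,j)$ the \emph{score} $w_{t,j}\lambda_t$. Select the $m$ slots of highest score, breaking ties arbitrarily, and let $\theta$ be the least selected score. When $\lambda_t>0$, the $m$ scores in row $t$ are positive, and each is $Q^2$ times the next. So $\theta>0$, and the selected slots form a staircase with row lengths $m_1,\dots,m_r$. Call a slot $(t,j)$ of this staircase \emph{good} if it is isolated and $j<m_t$. By Lemma \ref{lem:hash}, more than $m-2r-r=5r$ slots are good. A good slot $(t,j)$ has three properties.
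\begin{itemize}
\item Its score is at least $Q^2\theta$, because $(t,j+1)$ is selected.
\item Every other slot in its bucket has score at most $\theta$, because none of them is selected.
\item It satisfies $w_{t,j}\lambda_{t-1}\le\theta$. For $t>1$, this holds because $m_{t-1}<m$, so that $(t-1,m)$ is not selected, and $w_{t,j}\le w_{t-1,m}$.
\end{itemize}

Suppose that $\x$ satisfies the live sample of a good slot $(t,j)$. By the definition of $\Cset_\omega$, some $p'$ that represents $\x$ puts no mass on sequences with $\ad(\kappa_{t-1})=\ad(\kappa^\star_{t-1})$ and $\sigma_j(\kappa_t)\ne\sigma_j(\kappa_t^\star)$. For this $p'$, we have $\lambda'_{t,j}\le\lambda'_{t-1}\le A^2\lambda_{t-1}$. By the third property, the term of slot $(t,j)$ in the sum in \eqref{eq:bucket} is at most $A^2\theta$. By \eqref{eq:lam} and the second property, so is every other term. There are at most $rm$ terms, and the first property gives
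\begin{align}
\lambda_{t,j}\le\frac{4A^4rm\,\theta}{w_{t,j}}\le\frac{4A^4rm}{Q^2}\,\lambda_t<\frac{\lambda_t}{m}.
\label{eq:small}
\end{align}

Let $\Jcal_t\subseteq[m_t]$ collect those $j$ for which $(t,j)$ is good and $\x$ satisfies its live sample. If $\Jcal_t$ were dense, then by (S2), any key other than $\kappa^\star_t$ would differ from it in a share from $\Jcal_t$. This would give $\lambda_t\le\sum_{j\in\Jcal_t}\lambda_{t,j}$, contradicting \eqref{eq:small}. Hence, $|\Jcal_t|\le m_t/2$ for all $t$. So $\x$ satisfies the live samples of at most $m/2=4r$ good slots, and it violates more than $r$.
\end{proof}

From here on, draw $\bk^\star$ uniformly from $\Kset^r$. By Lemma \ref{lem:geom}, it suffices to show that $\widehat{\x}=\Psi(\bk^\star)$ with probability below $1/2$. Conditioning on the seed, we may assume that the method is deterministic.

\step{Step (c) -- The delayed source}
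This source maintains a \emph{frontier} $\phi$, initially $1$, and a set $\Jcal$, initially empty. It draws each label uniformly. It assigns the value $\sigma_j(\kappa_t^\star)$ if the label is live and $t\le\phi$, and a uniform value otherwise. After a live label with $t=\phi$, it adds $j$ to $\Jcal$. If $\Jcal$ has become revealing, it increments $\phi$ and empties $\Jcal$.

The samples produced up to any time determine $\phi$, $\Jcal$, the keys $\kappa_1^\star,\dots,\kappa^\star_{\phi-1}$, and the shares of $\kappa_\phi^\star$ in $\Jcal$. Given these samples, $\bk^\star$ is uniform subject to those keys and shares. Both facts follow by induction on time. Indeed, the past determines which labels with $t\le\phi$ are live. So the likelihood of the next sample is either constant over the remaining possibilities for $\bk^\star$, or proportional to the indicator of $\sigma_j(\kappa^\star_\phi)=v$. Since $\Jcal$ is hiding by (S1), we conclude that
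\begin{align}
\text{if }\phi\le r,\text{ then }\ad(\kappa^\star_\phi),\kappa^\star_{\phi+1},\dots,\kappa^\star_r\text{ are independent and uniform, given the past.}
\label{eq:posterior}
\end{align}

We now show that the frontier moves slowly. Let the source run indefinitely, and let $D_t$ be the number of live labels in row $t$ drawn while $\phi=t$. Their indices $j$ are independent and uniform on $[m]$. Among $u$ such indices, let $N_j$ count those that are at most $j$. The sequence $N_m/m,\ N_{m-1}/(m-1),\dots,N_1$ is a nonnegative martingale that starts at $u/m$. If the indices form a dense set, then this sequence reaches $1/2$. The maximal inequality gives
\begin{align}
\prob\{D_t\le u\}\le2u/m.
\label{eq:wait}
\end{align}
Take $u=m/40$. By Markov's inequality, with probability at least $9/10$, more than half of the $D_t$'s exceed $u$, and then $\sum_tD_t>rm/80$. On the other hand, the expected number of live labels at the frontier among $K$ samples is at most $K/(rR)$. So the frontier passes $r$ within $K$ samples with probability at most $1/10+80K/(r^2mR)$. If it does not, then \eqref{eq:posterior} shows that any guess of $\bk^\star$ is correct with probability at most $1/R$. Under the delayed source, we thus have
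\begin{align}
\prob\{\widehat{\x}=\Psi(\bk^\star)\}\le\frac1{10}+\frac{10K}{r^3R}+\frac1R.
\label{eq:delayed}
\end{align}

\step{Step (d) -- Comparing the two sources}
Let $\Unif$ be the law of a sample with a uniform label and a uniform value. We first show that one sample in a long block has little effect on the memory. Below, $\TV$ denotes total variation distance.

\begin{lemma}
\label{lem:block}
Fix a time and a state of the memory. Feed the method $b$ independent samples $U_1,\dots,U_b$ from $\Unif$. Let $\Delta_l(\omega)$ be the total variation distance between the law of the resulting memory and its law when $U_l$ is replaced by $\omega$. Then,
\[
\frac1b\sum_{l=1}^b\E_{\omega\sim\Unif}[\Delta_l(\omega)]\le\overline{\Delta}:=\frac sb+\sqrt{\frac{s\ln(4b+4)}{2b}}.
\]
\end{lemma}
\begin{proof}
Let $Z$ record the new bit string, which of the old samples are retained, and the set $I\subseteq[b]$ of positions of the newly retained samples. Then, $Z$ is a function of $U=(U_1,\dots,U_b)$ with at most $(4b+4)^s$ values. The new memory is a function of $\Gamma:=(Z,(U_l)_{l\in I})$. By data processing and Bayes' rule,
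\[
\E_{\omega\sim\Unif}[\Delta_l(\omega)]\le\TV\big(\law(\Gamma,U_l),\law(\Gamma)\otimes\Unif\big)=\E\big[\TV(\law(U_l\mid\Gamma),\Unif)\big].
\]
The positions in $I$ contribute at most $s/b$ to the average over $l$. For the others, use the chain rule and the superadditivity of relative entropy with respect to a product measure:
\[
\E\sum_{l\notin I}\KL\big(\law(U_l\mid\Gamma)\,\|\,\Unif\big)\le\E\big[\KL(\law(U\mid Z)\,\|\,\Unif^{b})\big]\le s\ln(4b+4).
\]
The last step holds because the middle term is the entropy of $Z$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

Suppose that $b$ divides $K$, and split the stream into blocks of length $b$. Let hybrid $k$ use the delayed source for the first $k$ blocks and the true source afterward. Hybrids $k-1$ and $k$ differ only in block $k$. Given $\bk^\star$, the later samples are independent of the earlier ones. So the distance between their laws of $(\bk^\star,\widehat{\x})$ is at most the expected distance between their conditional laws of the memory after block $k$, given $\bk^\star$ and the first $k-1$ blocks.

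Condition in this way, and let $\phi$ be the frontier at the start of block $k$. The labels in block $k$ have the same law in both hybrids, and each is live with probability $1/R$. There are three cases.
\begin{itemize}
\item No label is live. Then, the two hybrids produce the same law.
\item Two or more labels are live. This has probability at most $(b/R)^2$.
\item Exactly one label is live. This has probability at most $b/R$. Its position $l$ and its slot $(t,j)$ are then uniform and independent. Condition on them as well.
\end{itemize}
In the last case, the two laws agree if $t\le\phi$. If $t>\phi$, then position $l$ holds
\[
\omega=(t,\ad(\kappa^\star_{t-1}),j,\sigma_j(\kappa_t^\star))
\]
in one hybrid, and a sample $\omega'$ with the same label and a uniform value in the other. The remaining samples are independent draws from $\Unif$ conditioned on not being live. Their joint law is within $b/R$ of $\Unif^{b-1}$. Comparing both hybrids with a block drawn entirely from $\Unif$, we bound the distance by
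\[
2b/R+\Delta_l(\omega)+\E_{\omega'}[\Delta_l(\omega')].
\]
The function $\Delta_l$ is determined by the first $k-1$ blocks. Now average over $\bk^\star$, given those blocks. By \eqref{eq:posterior}, each of $\omega$ and $\omega'$ has the law $\Unif$ conditioned on the slot $(t,j)$. Averaging also over $l$ and $(t,j)$, and using Lemma \ref{lem:block}, we get at most $2b/R+2\overline{\Delta}$.

Adding the three cases and summing over the $K/b$ blocks, we find that the laws of $(\bk^\star,\widehat{\x})$ under the true and the delayed sources are within total variation distance
\begin{align}
\frac KR\Big(\frac{3b}R+2\overline{\Delta}\Big).
\label{eq:tv}
\end{align}

\step{Step (e) -- Combining steps (b), (c) and (d)}
Take $b:=\lfloor R/(200r^3)\rfloor$. If $c$ is small enough, the hypotheses of the theorem give
\[
R\ge\frac1{16r\ve},\qquad b\ge\frac1{6400r^4\ve}\ge1,\qquad s\ln(4b+4)\le s\ln(1/\ve)\le\frac b{r^6},\qquad K\le\frac{r^3R}{200}.
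\]
In particular, $R\ge200$ and $\overline{\Delta}\le2/r^3$. Round $K$ up to a multiple of $b$ by letting the method ignore extra samples. Then, $K\le r^3R/100$. The bound in \eqref{eq:delayed} is at most $0.21$, and that in \eqref{eq:tv} is at most $0.05$. Under the true source, $\widehat{\x}=\Psi(\bk^\star)$ therefore has probability below $1/2$. This holds on average over $\bk^\star$, and hence for some $\bk^\star$. This proves Theorem \ref{thm:lower}, and with it Theorem \ref{thm:main}. \qed

\begin{remark}[Samples with short descriptions]
The shares in step (a) are long, although a method may retain $s$ whole samples regardless of their length. Shamir's scheme \cite{Shamir79} gives samples of $\Ocal(n\ln(1/\ve))$ bits and the lower bound $cn^2/(\ve\ln n)$. Round $R$ down to a prime, which loses at most a factor of two. Let a key be a polynomial over $\Zset_R$ of degree below $m$, and let its address be its value at zero. Let share $j$ list its values at $\lceil2m/j\rceil$ nonzero points, with distinct points for distinct shares. A set of shares is revealing if it holds at least $m$ values, and it is hiding otherwise. So (S1) and (S2) hold. A uniformly chosen share holds $\Ocal(\ln m)$ values on average, and Markov's inequality replaces \eqref{eq:wait} by $\prob\{D_t\le u\}=\Ocal(u\ln m/m)$. Take $u$ to be a small multiple of $m/\ln m$. The rest of the proof is the same.
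\end{remark}

\begin{remark}[Strict feasibility]
\label{rem:slater}
Theorem \ref{thm:lower} survives if we require a strictly feasible point. Replace $g_\omega$ by $g_\omega-\rho$ with $\rho>0$. By Lemma \ref{lem:geom}, any family of sets $\Cset_\omega$ of total probability at least $1-\ve$ has no common point other than $\Psi(\bk^\star)$. There are finitely many such families and finitely many laws. By compactness, if $\rho$ is small enough, every point with $V\le\ve$ in the new problem is closer to $\Psi(\bk^\star)$ than to any other $\Psi(\bk)$. It therefore still identifies $\bk^\star$.
\end{remark}

\subsection{An illustrative example}
\label{sec:example}

A plain pointer chain shows why the shares and the coordinates $y_i$ are needed. Let each key equal its address, give it a single share equal to itself, and keep only the coordinates $(u_t,u_t^2)$. Then, $\Xset$ is a product of $r$ polygons with $R\ge4$ vertices each, and each of the $r$ live samples has probability $1/(rR)$. Waiting for them in order takes about $r^2R$ samples.

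However, a method need not follow this chain. In each polygon, take the point where the diagonals of a quadrilateral of vertices cross. It stays in the convex hull when any one vertex is deleted. The resulting point satisfies every sample except possibly the live one with $t=1$. So this instance is hard only when $\ve<1/(rR)$, and then $r^2R=\Ocal(n/\ve)$, which is no more than the scenario approach uses.

Our construction splits each link of the chain into $\Theta(n)$ shares, each with probability $\Theta(\ve/n)$. By \eqref{eq:wait}, a link now takes $\Theta(n/\ve)$ samples to learn. By Lemma \ref{lem:geom}, no point can avoid the later links by giving up only a few of these rare samples.

\section{Conclusions and future work}
\label{sec:conc}

We have shown that the guarantee of the scenario approach can be obtained in one pass, with memory polynomial in $n$ and $\log(1/\ve)$, and that doing so takes $\Theta(n^2/\ve)$ samples. The resemblance between online and scenario methods noted in \cite{MB} is thus exact at the level of the output law. In sample size, the two differ by a factor of the dimension, and no choice of update rule removes that factor.

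Three questions remain. First, our hard constraints are polytopes that may have many facets. We do not know whether $n^2/\ve$ samples are needed when each sample is a single linear inequality. Second, the margin $\rho$ in Remark \ref{rem:slater} is very small, so the lower bound does not conflict with the margin-dependent guarantees in \cite{MB,CP01,CD07}. The optimal joint dependence on $n$ and the margin is open. Third, our bounds match for $\nu\ge e^{-n}$, and we have not determined the dependence on smaller $\nu$. We have also made no attempt to optimize the powers of $n$ in the range of $s$.

\end{document}
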